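\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ve}[2]{\left\langle #1 , #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}

\title{Tight Complexity of Derivative-Free Nonconvex Minimization\\ in Every Dimension $n\geq 8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how many function evaluations are needed to find a point at which the gradient of a smooth nonconvex function on $\R^n$ has norm at most $\epsilon$. If the gradient is $L$-Lipschitz and the initial gap is $\Delta$, simplified direct search uses $O(n^2L\Delta/\epsilon^2)$ evaluations, and randomized or finite-difference methods use $O(nL\Delta/\epsilon^2)$. The known lower bounds of order $1/\epsilon^2$ for arbitrary methods that see function values let the dimension grow with $1/\epsilon$. In the plane, $O(1/\epsilon)$ evaluations are enough.

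We prove that for {\em every} $n\geq 8$, as soon as $L\Delta/\epsilon^2$ exceeds an absolute constant, every deterministic or randomized method needs $\Omega(nL\Delta/\epsilon^2)$ exact function evaluations in the worst case. The bound is tight up to an absolute factor and assumes {\em no relation between $n$ and $\epsilon$}. For the same dimensions, and for functions with an $L$-Lipschitz $p$th derivative, we show that a method which sees derivatives of all orders needs $\Omega(\Delta L^{1/p}/\epsilon^{(p+1)/p})$ queries once this quantity exceeds a constant depending on $p$. Thus, for unconstrained problems, gradient descent and cubic regularization are optimal already in $\R^8$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[\min_{x\in\R^n} f(x),\]
where $f$ has an $L$-Lipschitz gradient, need not be convex, and is accessible through its exact values. We start from the origin and know that $f(0)-\inf f\leq\Delta$. The goal is an {\em $\epsilon$-stationary point}, that is, a point with $\|\nabla f(x)\|\leq\epsilon$.

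Vicente \cite{vicente} showed that direct search reaches this goal in $O(n^2/\epsilon^2)$ evaluations. Kone\v{c}n\'y and Richt\'arik \cite{KR} reduced the method to its essential ingredients. For their simplified direct search (SDS), with coordinate directions and forcing constant $L/2$, they obtained the bound $O(n^2L\Delta/\epsilon^2)$. Random directions bring $n^2$ down to $n$ \cite{GRVZ,NS,BGR}, and so do finite differences. All these bounds hold in every dimension, and all have the same dependence on $\epsilon$.

\subsection{The role of the dimension}

The exponent $2$ is usually defended in one of two ways.
\begin{itemize}
\item One exhibits a function on which a {\em particular} method is slow. The discussion in \cite{KR} relies on such an example, due to Cartis, Gould and Toint \cite{CGT10}. This leaves open that a better search step or a better model might help.
\item One exhibits functions on which {\em all} methods are slow, as Carmon, Duchi, Hinder and Sidford did \cite{CDHS}. Their construction uses a new orthogonal direction for each step, so it needs $n$ to be at least of order $L\Delta/\epsilon^2$.
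\end{itemize}
Derivative-free methods are typically used in the opposite situation: the number of variables is moderate and fixed, and $\epsilon$ is small. Here there is real cause for doubt. On the line, a method with access to values and derivatives needs only $O(\log(1/\epsilon))$ queries \cite{CBS}. In the plane, the complexity is $\Theta(1/\epsilon)$, and function values suffice to attain it \cite{HZ}. We know of no lower bound above $1/\epsilon$, in any fixed dimension, for arbitrary methods that see function values. This leads to the following question.

\begin{quote}
In a given dimension $n$, is the cost $1/\epsilon^2$ of direct search a weakness of the method or a property of the problem? If it is the latter, must a method without derivatives pay an extra factor of $n$ at every accuracy?
\end{quote}

We show that for $n\geq 8$ the cost belongs to the problem, and that the factor $n$ cannot be avoided.

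\subsection{Outline}

Section~\ref{sec:contributions} lists the results and relates them to earlier work. Section~\ref{sec:construction} builds a random family of hard functions. Section~\ref{sec:properties} shows that they are smooth and that their stationary points lie in one hidden region. Section~\ref{sec:complexity} contains the probabilistic argument and the two theorems. Section~\ref{sec:conclusion} closes with open problems.

\section{Contributions}\label{sec:contributions}

For an integer $p\geq1$, let $\mathcal F_p(n,L,\Delta)$ be the class of $p$ times differentiable functions $f:\R^n\to\R$ whose $p$th derivative is $L$-Lipschitz and for which $f(0)-\inf f\leq\Delta$. Put
\[Q_p\eqdef\frac{\Delta L^{1/p}}{\epsilon^{(p+1)/p}},\qquad\text{so that}\qquad Q_1=\frac{L\Delta}{\epsilon^2}.\]
The results, collected in Table~\ref{tab:summary}, assume that $n\geq8$ and that $Q_p$ exceeds a constant depending only on $p$.

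\medskip
\textbf{1. The complexity of derivative-free minimization.} Finding an $\epsilon$-stationary point of a function in $\mathcal F_1(n,L,\Delta)$ takes $\Theta(nL\Delta/\epsilon^2)$ evaluations, with absolute constants. The lower bound covers randomized methods, exact real-valued answers and queries anywhere in $\R^n$.

\textbf{2. Consequences for direct search.} In any fixed dimension $n\geq8$, no choice of parameters, directions, search step or model improves on the dependence of SDS on $\epsilon$. The bound of \cite{KR} is within a factor $O(n)$ of what any method can achieve. The order $n/\epsilon^2$ of the randomized methods in \cite{GRVZ,BGR} is optimal.

\textbf{3. Methods that use derivatives.} On $\mathcal F_p(n,L,\Delta)$, a method that receives all derivatives of $f$ at each query needs $\Omega(Q_p)$ queries. This is the bound of \cite{CDHS}, with the dimension reduced from a polynomial in $1/\epsilon$ to $8$.

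\begin{table}[!h]
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|c|}
\hline
Assumption on $f$ & Oracle & Lower bound & Matching upper bound & Thm\\
\hline
$\nabla f$ is $L$-Lipschitz & values & $\Omega(nL\Delta/\epsilon^2)$ & finite differences & \ref{thm:tight}\\
\hline
$\nabla^p f$ is $L$-Lipschitz & values & $\Omega(nQ_p)$ & not claimed for $p\geq2$ & \ref{thm:main}(i)\\
\hline
$\nabla^p f$ is $L$-Lipschitz & all derivatives & $\Omega(Q_p)$ & regularization \cite{NP,Birgin} & \ref{thm:main}(ii)\\
\hline
\end{tabular}
\caption{Lower bounds for $n\geq8$ and $Q_p$ above a constant. All constants depend on $p$ only.}\label{tab:summary}
\end{center}
\end{table}

\textbf{4. A construction that reuses its dimensions.} The hard function has a hidden valley that runs through a hierarchy of nested rooms with flat floors. The doors between rooms are hidden as well, so a method cannot skip the fine structure by following the coarse one. The cost of the hierarchy is summable over its levels, which is why no logarithm is lost.

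\textbf{5. Wider context.} The study of stationary points in low dimension goes back to Vavasis \cite{Vavasis} and was revived by Bubeck and Mikulincer \cite{BM}. Both papers work on the unit cube. Chewi, Bubeck and Salim \cite{CBS} settled the unconstrained problem on the line. They also showed that gradient descent is optimal in every dimension among {\em deterministic} methods that see gradients but {\em no function values}. Hollender and Zampetakis \cite{HZ} settled the unconstrained problem in the plane. Their result shows that some restriction on $n$ is necessary in our theorems.

Lower bounds for exact function values are recent. For convex problems, see Kerger \cite{Kerger} and Dorn et al.\ \cite{Dorn}. For smooth nonconvex problems, see Xia and Yuan \cite{XY} and, under a bound on the curvature trace, Peng, Tang and Jia \cite{PTJ}. To our knowledge, these nonconvex bounds hide a number of directions that grows with $1/\epsilon$, and so need $n$ to grow with it.

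Several of our ingredients are borrowed. Hiding a descending path is the standard device in lower bounds for local search \cite{Aldous} and for stationary points \cite{Vavasis,BM,HZ}. Using one coordinate as a clock is familiar from local search \cite{Zhang}. The reduction of one exact value to one linear measurement appears in \cite{XY}. The final rescaling is the one in \cite{CDHS}. What is new is the hierarchy of rooms and the argument that charges queries to it.

\section{The hard functions}\label{sec:construction}

Throughout, $d\eqdef n-1\geq7$. We write $x=(t,y)\in\R\times\R^d$ and call $t$ the {\em time}. This is only the name of a coordinate: a method may query times in any order. We first work in units in which $L$ and $\epsilon$ are constants and $\Delta$ is proportional to a large integer $N$.

\subsection{The construction: informal description}

The function $-t+\|y-\gamma(t)\|^2$ has a descending valley along the curve $\gamma$. We would like $\gamma$ to make $N$ random turns, each of which a method has to follow. To hide the valley, we cut it off by a plateau that does not depend on $y$. The plateau rises with $t$, so it has no stationary point and sends a descent method back to the start.

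This is not enough. At time $t$ the valley lies about $t$ below the plateau, so smoothness makes it at least $\sqrt t$ wide. A method can then follow it in strides of length $\sqrt t$. This is why a single hidden path gives a bound of order $\sqrt N$, that is, $1/\epsilon$.

We therefore let the valley open, from time to time, into a {\em room} with a flat floor, much wider than the valley itself. The floor acts as a new plateau, only a little above the bottom. Relative to this floor the valley is narrow again and can make finer turns. At the end of the room the floor rises until it disappears, and the valley leaves through an {\em exit} whose position is random. A method that has found the room still has to find the exit. Inside each room we repeat the construction at a smaller scale.

\subsection{The construction: formal description}

\paragraph{Scales.} For $j\geq0$ let
\[X_j\eqdef X^{(11/9)^j},\qquad \delta_j\eqdef X_j^{-8/55},\]
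where the absolute constant $X>1$ is so large that
\begin{equation}\label{eq:X}
10^7\sum_{j\geq1}X_j^{-1/55}\leq\frac1{100}.
\end{equation}
In particular, $\delta_j\leq1/10$ and $X_j\geq10X_{j-1}$ for $j\geq1$. Let $N_0=1$. For $j\geq1$, let $N_j$ be the power of two in $[X_j,2X_j)$, and let $b_j=N_j/N_{j-1}$, a positive integer. With $A\eqdef16(X_1^{4/5}+1)$, define
\[\rho_j\eqdef KX_j^{4/5},\qquad\tau_j\eqdef4\rho_j,\qquad H_j\eqdef8AKX_j.\]
These are the horizontal scale, the time scale and the height of the floor at level $j$. We take the absolute constant $K\geq32A$ so large that $40\sqrt{H_1}\leq\delta_1^3\rho_1$. For all $j\geq1$ we then have
\begin{equation}\label{eq:scales}
\rho_{j-1}=\delta_j\rho_j,\qquad 2\sqrt{H_j}\leq\delta_j\rho_{j-1},\qquad H_{j+1}\geq10H_j,\qquad H_1\geq20.
\end{equation}
The second relation holds because $\delta_j\rho_{j-1}=KX_j^{28/55}\geq KX_j^{1/2}$ and $K\geq32A$.

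\paragraph{The tree.} Fix integers $J\geq1$ and $1\leq b\leq b_J$. We build an ordered tree whose inner nodes are called {\em rooms}. The root is a room of level $J$.
\begin{itemize}
\item A room of level $j\geq2$ has $b_j$ children that are rooms of level $j-1$, followed by one leaf, its {\em exit}.
\item A room of level $1$ has $b_1$ children that are leaves, called {\em stops}, followed by one more leaf, its exit.
\item For the root, the number $b_J$ is replaced by $b$.
\end{itemize}
There are $N\eqdef bN_{J-1}$ stops in total, and at most $N_j$ below a room of level $j$. We number the nodes $0,1,2,\dots$ in depth-first order, parents before children. The words ancestor and descendant always exclude the node itself.

Let $U_1,U_2,\dots$ be independent and uniform in the unit ball of $\R^d$. They are the only source of randomness. Each node receives a position: $z_0=0$, and
\begin{equation}\label{eq:positions}
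z_v\eqdef z_a+\rho_jU_v\qquad\text{if $v$ is a child of the room $a$ of level $j$.}
\end{equation}

\paragraph{The schedule.} All time intervals below are open on the left and closed on the right. The {\em life} of a room $a$ of level $j$ begins at a time $s_a$, with $s_0=0$. It consists of the following consecutive phases:
\begin{enumerate}
\item the {\em opening}, of length $\tau_j$;
\item for each child $v$ in turn, the {\em trip} to $v$, namely $(t_v,t_v+\tau_j]$, followed by the life of $v$ if $v$ is a room;
\item the {\em closing}, $(e_a,e_a+\tau_j]$.
\end{enumerate}
We write $e=e_0$. A room other than the root is {\em alive} during its life and {\em open} during $(s_a+\tau_j,e_a]$. By convention, the root is alive and open at all $t\in\R$. At any time the alive rooms form a path down from the root, and all but possibly the deepest are open.

Let $\Lambda_0=0$ and $\Lambda_j=(b_j+3)\tau_j+b_j\Lambda_{j-1}$. This is the length of the life of a non-root room of level $j$. Since $\Lambda_j\leq b_j(4\tau_j+\Lambda_{j-1})$, induction gives
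\[\frac{\Lambda_j}{N_j}\leq\frac{4\tau_j+\Lambda_{j-1}}{N_{j-1}}\leq\sum_{l=1}^j\frac{4\tau_l}{N_{l-1}}\leq16K\Big(X_1^{4/5}+\sum_{l\geq1}X_l^{-1/45}\Big)\overset{\eqref{eq:X}}{\leq}AK.\]
Here we used $X_{l+1}^{4/5}=X_l^{44/45}$. For the root, $e+\tau_J\leq b(4\tau_J+\Lambda_{J-1})$. Therefore
\begin{equation}\label{eq:durations}
4\Lambda_j\leq H_j\qquad\text{and}\qquad e+3\leq AKN\leq H_J/4.
\end{equation}

\paragraph{The valley.} Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. The curve $\gamma:\R\to\R^d$ starts at $0$ and is constant between trips. During the trip to a child $v$ of a room of level $j$,
\[\gamma(t)\eqdef(1-\theta)z_{v-1}+\theta z_v,\qquad\theta=\chi\big((t-t_v)/\tau_j\big).\]
So $\gamma$ visits $z_0,z_1,z_2,\dots$ in this order. It rests at $z_a$ while $a$ opens, and at the exit of $a$ while $a$ closes. By \eqref{eq:positions} and \eqref{eq:scales}, for every room $a$ of level $j$,
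\begin{equation}\label{eq:contain}
\|z_v-z_a\|\leq2\rho_j\ \text{ for all descendants $v$},\qquad\|\gamma(t)-z_a\|\leq2\rho_j\ \text{ while $a$ is alive}.
\end{equation}
In particular, a trip of duration $\tau_j$ covers a distance of at most $\tau_j$. Put
\[w(t,y)\eqdef\|y-\gamma(t)\|^2.\]

\paragraph{The rooms.} Let $\zeta(s)=\int_0^s\chi$ and $\omega(s)=32\int_0^s\zeta$. Both functions vanish for $s\leq0$, and
\[(s-\tfrac12)_+\leq\zeta(s)\leq s_+,\qquad\omega(s)\geq16(s-\tfrac12)_+^2,\qquad\omega'(s)^2\leq64\,\omega(s).\]
In particular, $\omega(s)\geq4s^2$ for $s\geq1$. For a room $a\neq0$ of level $j$ and for $t>s_a-1$, define the $C^\infty$ function
\begin{equation}\label{eq:room}
g_a(t,y)\eqdef H_j+4(t-s_a)+\omega\big(\|y-z_a\|-1-(t-s_a)\big)+\omega\big(\|y-z_a\|-4\rho_j\big)+\omega(t-e_a).
\end{equation}
The first two terms are the rising floor. The other three are a cone-shaped entrance, the side wall and the end wall.

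For the root we use $\sigma(t)=\int_{-\infty}^t\chi(s+1)\chi(e+2-s)\,ds$ and set
\[g_0(t,y)\eqdef H_J+4\sigma(t),\qquad B(t,y)\eqdef\zeta\big(\|y\|-1-\sigma(t)\big).\]
The term $B$ is an outer funnel leading to the starting point. Note that $0\leq\sigma'\leq1$, with $\sigma'=1$ on $[0,e+1]$. Also, $0\leq\sigma\leq e+3$ everywhere, $\sigma(t)\leq1$ for $t\leq0$, and $\sigma(t)\geq\min\{t,e\}$ for $t\geq0$.

\paragraph{The function.} We combine the valley and the rooms by a smooth substitute for the minimum. In a list $u=(u_1,\dots,u_k)$ of nonnegative numbers, call an entry {\em active} if it is at most $2\min u$. The following is proved in the appendix.

\begin{prop}[Smooth minimum]\label{prop:min}
There is a symmetric function $M\geq0$ of nonempty finite lists of nonnegative numbers with the following properties.
\begin{itemize}
\item[(i)] For each $k$, $M$ is $C^\infty$ on $(0,\infty)^k$. Moreover, $M(u_1)=u_1$, and deleting inactive entries does not change $M$.
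\item[(ii)] On $(0,\infty)^k$, the partial derivatives of $M$ are nonnegative and their sum is at least $1/2$.
\item[(iii)] If $k\leq3$ and all entries of $u$ are positive and active, then each partial derivative of $M$ of order $r$ at $u$ is at most $C_r(\min u)^{1-r}$ in absolute value, where $C_r$ depends only on $r$.
\end{itemize}
\end{prop}

The {\em arguments} at a point $(t,y)$ are $w$ and the functions $g_a$ of the rooms alive at time $t$. Let $G(t,y)$ be the result of applying $M$ to their values. The hard function is
\begin{equation}\label{eq:f}
f(t,y)\eqdef-t+G(t,y)+B(t,y)+2\zeta(t-e).
\end{equation}
We have $f(0)=0$ and $f\geq-t+2(t-e-\frac12)_+\geq-e-\frac12$. Hence, by \eqref{eq:durations},
\begin{equation}\label{eq:gap}
f(0)-\inf f\leq AKN.
\end{equation}

\section{Properties of the hard functions}\label{sec:properties}

The three lemmas of this section hold for every realization of $U_1,U_2,\dots$. The first says that each point is affected by only a small part of the hierarchy.

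\begin{lem}[Locality]\label{lem:local}
At every point $(t,y)$ the following statements hold.
\begin{itemize}
\item[(i)] Suppose that $a\neq0$ is an alive room of level $j$ and $\|y-z_a\|>5\rho_j$. Then $w$, $g_a$ and the functions of all alive descendants of $a$ are inactive.
\item[(ii)] Let the deepest alive room have level $j$, and suppose that $w$ is active. Then $\|y-\gamma(t)\|\leq2\sqrt{H_{j+1}}$. If that room is open, then $\|y-\gamma(t)\|\leq2\sqrt{H_j}$.
\item[(iii)] If $t$ is the last instant of the life of a room $a\neq0$, then $g_a$ is inactive.
\item[(iv)] At most three arguments are active. The vector $\nabla_yB$ and the $y$-gradients of the active arguments are nonnegative multiples of a single vector.
\end{itemize}
\end{lem}

\begin{proof}
Say that the point is {\em on the floor} of a room $a$ of level $j$ if $a$ is the root, or if $a$ is open and $\|y-z_a\|\leq4\rho_j$. In the latter case all three $\omega$-terms in \eqref{eq:room} vanish. By \eqref{eq:durations}, on the floor of $a$ we have $g_a\leq2H_j$ and $\nabla_yg_a=0$.

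Let $u$ be the deepest room on whose floor the point lies, and let $l$ be its level. Every argument exceeding $4H_l$ is inactive. This includes the functions of the ancestors of $u$, which are at least $H_{l+1}$. There are three cases.

{\em Case A: $u$ has no alive child.} Only $g_u$ and $w$ can be active.

{\em Case B: $u$ has an alive child $v$, and $\|y-z_v\|\leq4\rho_{l-1}$.} By the choice of $u$, the room $v$ is not open, so it is the deepest alive room. Only $g_u$, $g_v$ and $w$ can be active. If $v$ is opening, then $\gamma(t)=z_v$, so $\nabla_yg_v$ and $\nabla_yw$ are nonnegative multiples of $y-z_v$. If $v$ is closing, then $\nabla_yg_v=0$.

{\em Case C: $u$ has an alive child $v$, and $\|y-z_v\|>4\rho_{l-1}$.} By \eqref{eq:contain} and \eqref{eq:scales}, $w\geq\rho_{l-1}^2>4H_l$. If $v'$ is an alive descendant of $v$, of level $l'$, then $\|y-z_{v'}\|-4\rho_{l'}\geq\rho_{l-1}$, so $g_{v'}\geq\omega(\rho_{l-1})>4H_l$. Thus only $g_u$ and $g_v$ can be active. If $\|y-z_v\|>5\rho_{l-1}$, then $g_v\geq\omega(\rho_{l-1})$ is inactive as well.

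We now deduce the four statements.

(i) By \eqref{eq:contain}, the point is not on the floor of $a$ or of any of its descendants. So $v$ exists, and it is either $a$ or an ancestor of $a$. If $v=a$, Case C applies, including its last sentence. Otherwise $v$ is open, which again forces Case C.

(ii) We are in Case A or B, and $w\leq4H_l$. In Case A, $l=j$. In Case B, $l=j+1$ and the deepest alive room is not open.

(iii) The room $a$ is the deepest alive room and is not open. If $v=a$, then $g_a\geq\omega(\tau_{l-1})>4H_l$. Otherwise $v$ is an open ancestor of $a$, and Case C applies.

(iv) The three cases prove the claim if $\nabla_yB=0$. Otherwise $\nabla_yB$ is a positive multiple of $y$, and $\|y\|>\sigma(t)$. For $t\leq\tau_J$, only the root is alive and $\nabla_yw=2y$, so the claim holds. For $t>\tau_J$ we have $\|y\|>4\rho_J$. If the root has an alive child $a$, then $\|y-z_a\|>3\rho_J$ and (i) applies. If it has none, then $\|y-\gamma(t)\|>2\rho_J$ and (ii) applies. Either way only $g_0$ is active, and $\nabla_yg_0=0$.
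\end{proof}

We write $\|\nabla^qf(x)\|$ for the largest absolute value of the $q$th derivative of $f$ at $x$ along a unit direction. This is the operator norm of the symmetric tensor $\nabla^qf(x)$, and a uniform bound on it is a Lipschitz constant for $\nabla^{q-1}f$.

\begin{lem}[Smoothness]\label{lem:smooth}
The function $f$ is $C^\infty$. For each $q\geq2$ there is a constant $\ell_q>0$, depending only on $q$, such that $\|\nabla^qf\|\leq\ell_q$ everywhere. Moreover, near each point, $G$ coincides with $M$ applied to the arguments that are active at that point.
\end{lem}

\begin{proof}
We begin with the last claim. Being inactive is an open condition, so the claim follows from Proposition~\ref{prop:min}(i) unless the set of alive rooms changes at time $t$. A room whose life ends at $t$ is inactive by Lemma~\ref{lem:local}(iii). If $t=s_a$ for a room $a\neq0$, then $\gamma(t)=z_a$. With $r=\|y-z_a\|$ we get
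\[g_a\geq20+16(r-\tfrac32)_+^2>2r^2=2w,\]
so $g_a$ is inactive at all nearby points at which $a$ is alive. This proves the claim, and with it that $f$ is $C^\infty$. (Where $w=0$, only $w$ is active.)

In the rest of the proof, $C$ denotes constants that depend only on the order of differentiation. We show that every active argument $g$ satisfies
\begin{equation}\label{eq:argbounds}
\|\nabla g\|\leq C\sqrt g,\qquad\|\nabla^qg\|\leq C\quad(q\geq2).
\end{equation}

Consider first a room function $g_a$. The first bound follows from $\omega'^2\leq64\omega$ and $g_a\geq1$. The two radial terms in \eqref{eq:room} vanish unless $r=\|y-z_a\|\geq1$. Along a unit direction, the $q$th derivative of $r$ is at most $Cr^{1-q}$ in absolute value. (This is a computation in a plane, so $C$ does not depend on $d$.) In these terms $\omega'\leq32r$, and all higher derivatives of $\omega$ are bounded. The chain rule gives the second bound. For $g_0$, it is enough to note that the derivatives of $\sigma$ are bounded independently of $e$.

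Now consider $w$. Outside the trips, all derivatives of $\gamma$ vanish. During a trip to a child of a room of level $j$ we have $\|\gamma^{(q)}\|\leq C\tau_j^{1-q}$ for $q\geq1$. That room is open and is the deepest alive room, so Lemma~\ref{lem:local}(ii) gives $\|y-\gamma(t)\|\leq2\sqrt{H_j}\leq\tau_j$. The product rule now gives \eqref{eq:argbounds}.

If only $w$ is active, then $G=w$ locally. Otherwise the smallest argument, $h$, is at least $H_1/2\geq1$. The $q$th derivative of $G$ along a unit direction is then a sum of at most $C$ terms. Each term is the product of a partial derivative of $M$, of some order $k$, and of $k$ derivatives of active arguments whose orders add up to $q$. Apply Proposition~\ref{prop:min}(iii) and \eqref{eq:argbounds}. For $k=1$ the term is bounded by $C$, since $q\geq2$. For $k\geq2$ it is bounded by $Ch^{1-k}h^{k/2}\leq C$.

Finally, all derivatives of $B$ and of $\zeta(t-e)$ are bounded, because those of $\zeta$ and $\sigma$ are bounded and $B=0$ for $\|y\|\leq1$.
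\end{proof}

Let $\kappa\eqdef\max\chi'$ and $\epsilon_0\eqdef1/(\kappa+2)$.

\begin{lem}[Stationary points]\label{lem:grad}
If $\|\nabla f(t,y)\|<\epsilon_0$, then $t>e$ and $w$ is active at $(t,y)$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:min}, $\nabla G=\sum_g\lambda_g\nabla g$, where the sum is over the active arguments, $\lambda_g\geq0$ and $\sum_g\lambda_g\geq1/2$. By Lemma~\ref{lem:local}(iv), there is no cancellation in the $y$-gradient:
\[Y\eqdef\|\nabla_yf\|=\|\nabla_yB\|+\sum_g\lambda_g\|\nabla_yg\|.\]
Also, $-\|\nabla_yB\|\leq\partial_tB\leq0$. Since $\|\gamma'\|\leq\kappa$, we have $|\partial_tw|\leq\kappa\|\nabla_yw\|$. We check that $|\partial_tf|+(\kappa+1)Y\geq1$ in each of the four situations that the lemma excludes.
\begin{itemize}
\item {\em $t\leq e$ and only $w$ is active.} Then $\partial_tf\leq-1+\kappa Y$.
\item {\em $t\leq0$ and $g_0$ is active.} Then $\|y\|^2=w\geq H_J/2>9$. Hence $\|y\|-1-\sigma(t)\geq1$, and $Y\geq\|\nabla_yB\|=1$.
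\item {\em $0<t\leq e$ and some $g_a$ is active.} Every alive room satisfies $\partial_tg_a\geq4-\|\nabla_yg_a\|$, by \eqref{eq:room} or, for the root, because $\sigma'(t)=1$. Moreover, $w\geq H_1/2\geq4$. So $\|\nabla_yw\|\geq4$, and $\partial_tw\geq4-(\kappa+1)\|\nabla_yw\|$. Therefore
\[\partial_tf\geq-1+4\sum_g\lambda_g-(\kappa+1)Y\geq1-(\kappa+1)Y.\]
\item {\em $t>e$ and $w$ is inactive.} Then $G=g_0$ locally. Since $\sigma'(t)=1$ or $\chi(t-e)=1$,
\[\partial_tf=-1+4\sigma'(t)+2\chi(t-e)+\partial_tB\geq1-Y.\]
\end{itemize}
In each situation $\|\nabla f\|\geq1/(\kappa+2)$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

At a query point, the {\em value oracle} returns the exact value of the objective. The {\em derivative oracle} returns the value together with the derivatives of all orders. A deterministic method with budget $T$ chooses queries $x_1,\dots,x_T\in\R^n$, each a measurable function of the previous answers. A randomized method may also use a random seed that is independent of the objective. A run {\em succeeds} if one of its queries is $\epsilon$-stationary; the method does not have to know which one. A method that returns a point it has not evaluated can query that point at the cost of one more call.

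We treat both oracles at once by setting
\[m\eqdef\begin{cases}\lfloor d/2\rfloor&\text{for the value oracle,}\\1&\text{for the derivative oracle.}\end{cases}\]

\subsection{Key lemma}

Our aim is to charge $m$ queries to most stops. We cannot insist that these queries be made during the trip to the stop, since a method may instead search a whole room for its exit. We therefore accept payment at any level of the tree.

For a stop $i$, let $I_i$ be the trip to $i$ and let $N(i)=1$. For a room $a$, let $I_a$ be the set of times at which $a$ is alive, and let $N(a)$ be the number of stops below $a$. In a given run, a stop or room $a$ is {\em crowded} if at least $mN(a)$ queries have their time coordinate in $I_a$. A stop is {\em paid} if it or one of its ancestors is crowded.

Consider the crowded nodes that have no crowded ancestor. Their sets $I_a$ are disjoint, and their numbers $N(a)$ add up to the number of paid stops. Hence
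\begin{equation}\label{eq:paid}
\text{a run with $T$ queries has at most $T/m$ paid stops.}
\end{equation}

\begin{lem}\label{lem:key}
Run a deterministic method on the random function \eqref{eq:f}. Let $S$ be the event that some query satisfies $\|\nabla f\|<\epsilon_0$. Then, for every stop $i$,
\[\Prob(S\text{ occurs and $i$ is not paid})\leq\frac1{20}.\]
\end{lem}

\begin{proof}
{\em Step 1: a simulated run.} We define a substitute oracle. For a query $(t,y)$ with $t\leq t_i+\tau_1$, it gives the true answer. For $t>t_i+\tau_1$, it takes the list of arguments at $(t,y)$ and drops $w$ and all $g_a$ with $a>i$. It then answers for the function obtained from \eqref{eq:f} with this shorter list, which still contains $g_0$. Call a query of the second kind a {\em hit} if one of the dropped arguments is active in the true list.

By Lemma~\ref{lem:smooth} and Proposition~\ref{prop:min}(i), every query that is not a hit receives the true answer. By Lemma~\ref{lem:grad}, every query with $\|\nabla f\|<\epsilon_0$ is a hit.

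Run the method with the substitute oracle. Interrupt it just before the first query, if there is one, that would make $i$ or an ancestor of $i$ crowded. Suppose that this simulated run contains no hit. Then the true run agrees with it for as long as it lasts. If the simulated run is interrupted, then $i$ is paid in the true run. If it is not, then $S$ does not occur. So it is enough to show that the simulated run contains a hit with probability at most $1/20$.

\medskip
{\em Step 2: what the simulated run reveals.} The substitute answers at times outside $I_i$ depend only on $U_1,\dots,U_{i-1}$. At most $m-1$ queries have $t\in I_i$; for the derivative oracle there are none. At such a query, all alive rooms are ancestors of $i$. So the value depends on $U_i$ only through
\[w=\|\xi-\theta\rho_1U_i\|^2=\|\xi\|^2-2\theta\rho_1\ve{\xi}{U_i}+\theta^2\rho_1^2\|U_i\|^2,\]
where $\xi$ and $\theta$ are determined by the query and by $U_1,\dots,U_{i-1}$.

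Orthonormalize the vectors $\xi$ as they appear. At the end of the run, add further orthonormal vectors until there are $\lfloor d/2\rfloor$ of them. Let $\mathcal H$ consist of $U_1,\dots,U_{i-1}$, the norm $\|U_i\|$, and the inner products of $U_i$ with these vectors. The simulated run is determined by $\mathcal H$, and the variables $U_v$ with $v>i$ are independent of $(\mathcal H,U_i)$.

Each of the orthonormal vectors is chosen from the data that precede it. By rotation invariance and induction on the number of vectors, the norm and the inner products have the same joint law as for fixed vectors. For the same reason, given $\mathcal H$, the vector $U_i$ is uniform on a sphere in an affine subspace of dimension $k=\lceil d/2\rceil\geq4$. The radius $R$ of this sphere is distributed as the norm of $k$ coordinates of $U_i$. Thus $R^2$ has the beta distribution with parameters $k/2$ and $(d-k)/2+1$, and $\E R^{-2}=d/(k-2)\leq4$. Markov's inequality gives
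\begin{equation}\label{eq:radius}
\Prob(R<1/10)\leq1/25.
\end{equation}

We use two small-ball estimates. For $v>i$, the vector $U_v$ lies in a given ball of radius $\eta$ with probability at most $\eta^d$. Given $\mathcal H$, the vector $U_i$ lies in a given ball of radius $\eta R$ with probability at most $\eta^{k-1}$. To see the second estimate, work in the affine subspace. The part of the sphere inside the ball lies on the boundary of a convex body contained in that ball, and surface area is monotone under inclusion of convex bodies.

\medskip
{\em Step 3: a single query.} Condition on a value of $\mathcal H$ with $R\geq1/10$. This fixes the simulated queries. Consider one with $t>t_i+\tau_1$. Let $a$ be the deepest room that is alive at time $t$ and has index less than $i$, and let $j$ be its level. This room is alive both before and after the trip to $i$, so it is an ancestor of $i$. Its position $z_a$ is determined by $\mathcal H$. We claim that
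\begin{equation}\label{eq:hit}
\Prob(\text{the query is a hit}\mid\mathcal H)\leq(5\delta_j)^d.
\end{equation}
The opening of $a$ precedes the trip to $i$, so there are three cases.

(a) {\em A child $v$ of $a$ is alive.} Then $v>i$. By Lemma~\ref{lem:local}(i), a hit requires $\|y-z_a-\rho_jU_v\|\leq5\rho_{j-1}$. This confines $U_v$ to a ball of radius $5\delta_j$.

(b) {\em $t>e_a$.} Then $\gamma(t)=z_a+\rho_jU_v$, where $v>i$ is the exit of $a$. By Lemma~\ref{lem:local}(ii) and \eqref{eq:scales}, a hit requires $\|y-\gamma(t)\|\leq2\sqrt{H_{j+1}}\leq\delta_j\rho_j$. This confines $U_v$ to a ball of radius $\delta_j$.

(c) {\em $t$ lies in the trip to a child $v$ of $a$.} Then $v>i$. By Lemma~\ref{lem:local}(ii), a hit requires
\[\|y-(1-\theta)z_{v-1}-\theta z_v\|\leq2\sqrt{H_j}\leq\delta_j\rho_{j-1}.\]
Since $a<i<v$, the node $v$ is not the first child of $a$. If $j=1$, then $v-1$ is the previous child. If $j\geq2$, then $v-1$ is the exit of the previous child. In both cases $U_{v-1}$ enters $z_{v-1}$ with a coefficient of at least $\rho_{j-1}$, and it does not enter $z_v$. Likewise, $U_v$ does not enter $z_{v-1}$. In each of the following subcases we condition on all the variables other than the one being confined.
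\begin{itemize}
\item If $\theta\geq1/2$, a hit confines $U_v$ to a ball of radius $2\delta_j$.
\item If $\theta<1/2$ and $v-1>i$, a hit confines $U_{v-1}$ to a ball of radius $2\delta_j$.
\item If $\theta<1/2$ and $v-1=i$, then $j=1$, because $i$ is not an exit. A hit confines $U_i$ to a ball of radius $4\sqrt{H_1}/\rho_1\leq\delta_1^3/10\leq\delta_1^3R$. This has probability at most $\delta_1^{3(k-1)}\leq\delta_1^d$.
\end{itemize}
This proves \eqref{eq:hit}.

\medskip
{\em Step 4: all queries.} The stop $i$ has exactly one ancestor $a$ of each level $j$. The simulated run makes fewer than $mN(a)\leq2dX_j$ queries with $t\in I_a$. Since $d\geq7$ and $10\delta_j\leq1$, the conditional probability that it contains a hit is at most
\[\sum_{j=1}^J2dX_j(5\delta_j)^d\leq\frac{2d}{2^d}\sum_{j=1}^JX_j(10\delta_j)^7\leq10^7\sum_{j\geq1}X_j^{-1/55}\overset{\eqref{eq:X}}{\leq}\frac1{100}.\]
Adding the probability in \eqref{eq:radius} gives $1/20$.
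\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Lower bounds in fixed dimension]\label{thm:main}
For every integer $p\geq1$ there is a constant $c_p>0$ with the following property. Let $n\geq8$, and let $L,\Delta,\epsilon>0$ satisfy $Q_p\geq1/c_p$. Then there is a random $C^\infty$ function $F\in\mathcal F_p(n,L,\Delta)$ such that:
\begin{itemize}
\item[(i)] every deterministic or randomized method that makes at most $c_pnQ_p$ calls to the value oracle succeeds on $F$ with probability at most $1/15$;
\item[(ii)] every deterministic or randomized method that makes at most $c_pQ_p$ calls to the derivative oracle succeeds on $F$ with probability at most $1/15$.
\end{itemize}
In particular, each such method fails with probability at least $14/15$ on some fixed function in $\mathcal F_p(n,L,\Delta)$.
\end{theorem}

\begin{proof}
Let
\[\lambda\eqdef\left(\frac{2\ell_{p+1}\epsilon}{\epsilon_0L}\right)^{1/p},\qquad\nu\eqdef\frac{\epsilon_0\Delta}{2AK\epsilon\lambda}.\]
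The ratio $\nu/Q_p$ depends only on $p$. Define $c_p$ by $\nu=24c_pQ_p$, so that $\nu\geq24$. Choose $J$ with $N_{J-1}\leq\nu<N_J$, and let $b=\lfloor\nu/N_{J-1}\rfloor$. Then $1\leq b\leq b_J$ and $\nu/2\leq N\leq\nu$. With $f$ given by \eqref{eq:f}, put
\[F(x)\eqdef\frac{2\epsilon\lambda}{\epsilon_0}f(x/\lambda).\]
Lemma~\ref{lem:smooth} gives $\|\nabla^{p+1}F\|\leq L$, and \eqref{eq:gap} gives $F(0)-\inf F\leq\Delta$. Queries to $F$ and to $f$ are equivalent. If $\|\nabla F(x)\|\leq\epsilon$, then $\|\nabla f(x/\lambda)\|<\epsilon_0$. So success on $F$ implies the event $S$ of Lemma~\ref{lem:key}.

By conditioning on the seed, we may assume that the method is deterministic. We have $\lfloor d/2\rfloor\geq n/3$, so in both (i) and (ii) the budget is at most $m\nu/8\leq mN/4$. By \eqref{eq:paid}, every run leaves at least $3N/4$ stops unpaid. Lemma~\ref{lem:key} now gives
\[\frac{3N}4\,\Prob(S)\leq\sum_{\text{stops }i}\Prob(S\text{ occurs and $i$ is not paid})\leq\frac N{20}.\]
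Hence $\Prob(S)\leq1/15$. The last assertion follows by averaging over $F$.
\end{proof}

Some remarks are in order.
\begin{itemize}
\item Part (ii) is attained, up to a factor depending on $p$, by gradient descent for $p=1$, by cubic regularization \cite{NP} for $p=2$, and by the method of Birgin et al.\ \cite{Birgin} in general.
\item The threshold $n\geq8$ comes from balancing three requirements. Rooms must be small enough for the trips between them to take little time. They must be much wider than the valley at their exit. Finally, guessing the position of a later room or exit must cost more than visiting the stops. The last requirement is the inequality $7\cdot\frac8{55}>1$ used in Step 4.
\item The theorem concerns the unconstrained problem. The valley has length of order $\Delta/\epsilon$, so it does not fit in a fixed box. On a fixed box, better exponents are possible \cite{Vavasis}.
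\item We have not tried to optimize $c_p$, and the value given by the proof is extremely small.
\end{itemize}

\subsection{Lipschitz gradient case}

For $p=1$, the classical finite-difference gradient method matches part (i). We include the short argument so that the result is complete.

\begin{theorem}[Tight complexity]\label{thm:tight}
Let $n\geq8$ and $L\Delta/\epsilon^2\geq1/c_1$. Let $T^*$ be the smallest budget with which some method, possibly randomized and using only function values, succeeds with probability at least $1/2$ on every function in $\mathcal F_1(n,L,\Delta)$. Then
\[c_1\,\frac{nL\Delta}{\epsilon^2}\;\leq\;T^*\;\leq\;(n+1)\left(\frac{11L\Delta}{\epsilon^2}+1\right).\]
The upper bound holds for a deterministic method.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}(i). For the upper bound, let $F\in\mathcal F_1(n,L,\Delta)$ and start at $x=0$. With $n+1$ evaluations, compute the forward-difference gradient $g$ at $x$, using the increment $\epsilon/(2L\sqrt n)$. Then $\|g-\nabla F(x)\|\leq\epsilon/4$. If $\|g\|\leq3\epsilon/4$, the point $x$ is $\epsilon$-stationary. Otherwise $\ve{\nabla F(x)}{g}\geq\frac23\|g\|^2$, and
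\[F(x)-F(x-g/L)\geq\frac{\ve{\nabla F(x)}{g}}L-\frac{\|g\|^2}{2L}\geq\frac{\|g\|^2}{6L}\geq\frac{3\epsilon^2}{32L}.\]
Move to $x-g/L$ and repeat. At most $32L\Delta/(3\epsilon^2)$ such moves are possible.
\end{proof}

We add two comments on direct search.
\begin{itemize}
\item Dodangeh, Vicente and Zhang \cite{DVZ} proved that no choice of a positive spanning set reduces the order $n^2$ in the standard bound for direct search. Theorem~\ref{thm:tight} concerns all methods, and it shows that one of these two factors of $n$ is inherent in the problem.
\item The search step is omitted from SDS because it does not enter the analysis. For $n\geq8$, Theorem~\ref{thm:tight} gives a stronger reason: if its evaluations are counted, no search step can improve the worst-case dependence on $\epsilon$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

In every dimension $n\geq8$, and for all $L\Delta/\epsilon^2$ above an absolute constant, finding an $\epsilon$-stationary point from function values takes $\Theta(nL\Delta/\epsilon^2)$ evaluations. The speed-ups that exist on the line and in the plane therefore disappear by dimension eight, even for methods that see all derivatives.

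Two questions remain open. We do not know the right exponent of $\epsilon$ for $3\leq n\leq7$. For $p\geq2$ and the value oracle, we do not know the right dependence on $n$; Theorem~\ref{thm:main} shows only that it is at least linear.

\begin{thebibliography}{99}
\small

\bibitem{Aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. {\em Ann. Probab.}, 11:403--413, 1983.

\bibitem{BGR} E. H. Bergou, E. Gorbunov and P. Richt\'arik. Stochastic three points method for unconstrained smooth minimization. {\em SIAM J. Optim.}, 30:2726--2749, 2020.

\bibitem{Birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. {\em Math. Program.}, 163:359--368, 2017.

\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. In {\em Conference on Learning Theory}, 2020.

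\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184:71--120, 2020.

\bibitem{CGT10} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. {\em SIAM J. Optim.}, 20:2833--2852, 2010.

\bibitem{CBS} S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In {\em Algorithmic Learning Theory}, 2023.

\bibitem{DVZ} M. Dodangeh, L. N. Vicente and Z. Zhang. On the optimal order of worst case complexity of direct search. {\em Optim. Lett.}, 10:699--708, 2016.

\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

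\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Direct search based on probabilistic descent. {\em SIAM J. Optim.}, 25:1515--1541, 2015.

\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In {\em Conference on Learning Theory}, 2023.

\bibitem{Kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

\bibitem{KR} J. Kone\v{c}n\'y and P. Richt\'arik. Simple complexity analysis of simplified direct search. arXiv:1410.0390, 2014.

\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. {\em Math. Program.}, 108:177--205, 2006.

\bibitem{NS} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. {\em Found. Comput. Math.}, 17:527--566, 2017.

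\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

\bibitem{Vavasis} S. A. Vavasis. Black-box complexity of local minimization. {\em SIAM J. Optim.}, 3:60--80, 1993.

\bibitem{vicente} L. N. Vicente. Worst case complexity of direct search. {\em EURO J. Comput. Optim.}, 1:143--153, 2013.

\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

\bibitem{Zhang} S. Zhang. Tight bounds for randomized and quantum local search. {\em SIAM J. Comput.}, 39:948--977, 2009.

\end{thebibliography}

\section*{Appendix: Proof of Proposition~\ref{prop:min}}

Let $\phi(s)=\exp\big(1-1/(2-s)\big)$ for $s<2$, and $\phi(s)=0$ for $s\geq2$. This function is $C^\infty$, has $\phi(1)=1$, and has $\phi'(s)<0$ for $s<2$. If $\min u=0$, set $M(u)=0$. Otherwise, define $M=M(u)>0$ by
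\[\sum_{i=1}^k\phi(u_i/M)=1.\]
The left-hand side is continuous and nondecreasing in $M$, and it is strictly increasing where it is positive. It equals $0$ at $M=\frac12\min u$ and is at least $1$ at $M=\min u$. So the solution is unique, and $\frac12\min u<M\leq\min u$.

(i) Smoothness follows from the implicit function theorem, and $M(u_1)=u_1$ because $\phi(1)=1$. When $\min u>0$, an inactive entry has $u_i/M>2$ and contributes nothing to the equation. When $\min u=0$, the zero entries are active, so the value remains $0$ after inactive entries are deleted.

(ii) Put $r_i=u_i/M\geq1$. Implicit differentiation gives
\[\frac{\partial M}{\partial u_i}=\frac{|\phi'(r_i)|}{\sum_lr_l|\phi'(r_l)|}.\]
Only indices with $r_l<2$ contribute to the denominator. Hence these derivatives add up to at least $1/2$.

(iii) The function $M$ is positively homogeneous of degree $1$, so its partial derivatives of order $r$ are homogeneous of degree $1-r$. They are bounded on the compact sets $[1,2]^k$, $k\leq3$, and $u/\min u$ lies in one of these sets. \qed

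\end{document}
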